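\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of the chi-squared limit for profile likelihood\\ ratio tests in generalized single-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Zhang and Huang that the profile likelihood ratio statistic in a penalized-spline generalized single-index model has a scaled $\chi^2$ null limit. One completion of the square, applied twice, removes the penalty and evaluates the supremum of the profile likelihood. The proof uses no derivative of the profile likelihood, no score equation, no preliminary rate of convergence and no form of Wilks' theorem. The role of identifiability, which is implicit in the original statement, is clarified by an example.
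\end{abstract}

\noindent\textbf{Keywords:} Generalized single-index models; penalized splines; profile likelihood; Wilks' theorem

\noindent\textbf{AMS Subject Classification:} 62F05; 62J12

\section{Introduction}

Single-index models \citep[e.g.,][]{Ich} let a response $Y$ depend on covariates $x\in\mathbb R^d$ through an unknown function $g$ of one linear combination $x^T\beta$. In the generalized single-index model (GSIM), the conditional density of $Y$ is
\begin{equation}\label{eq:model}
f(y\mid x)=\exp\left\{\frac{y\,g(x^T\beta)-b(g(x^T\beta))}{\varphi}+c(y;\varphi)\right\},
\end{equation}
with known $b$ and $c$ and dispersion $\varphi>0$. \citet{ZH} fit $g$ by penalized splines and test $r$ linear constraints on $\beta$ with a profile likelihood ratio test (PLRT). Their main theorem, Proposition 1, states that the null limit of the statistic is $\varphi\chi^2_r$.

This is not literally a case of the theorem of \citet{Wil}. The spline coefficients maximize a penalized likelihood but are then substituted into the unpenalized one, and the penalty separating the two may diverge with the sample size.

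In this note we prove the theorem from a single observation. Under either hypothesis, the quadratic approximation to the log-likelihood has an explicit maximum, and \emph{any parameter whose log-likelihood nearly reaches that maximum attains it up to $o_p(1)$}. The permitted shortfall may grow with the distance from the true parameter, which leaves room for the penalty. The parameter need not maximize anything, so it does not matter that two different criteria are involved.

\section{Related methods}

The original proof is in an online supplement to \citet{ZH}, which we have not seen. We therefore compare our argument with the two established routes to results of this type.

\subsection{Expanding the profile likelihood}

\citet[Theorem 3]{LF} treat hypotheses of the same form in a varying-coefficient model. They obtain a rate of convergence, linearize the constrained and unconstrained estimators, and expand the profile likelihood between them. This requires control of the derivatives of the fitted nuisance parameter. \citet{MV} avoid those derivatives by bounding the profile likelihood along least favourable submodels, and \citet{CK} extend that method to penalized likelihoods.

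These methods are designed for infinite-dimensional nuisance parameters. In the fixed-knot setting of the PLRT, we need only the inequality that defines the fitted spline coefficients. No least favourable submodel, efficient score or partitioned information matrix appears.

\subsection{Expanding the full likelihood}

The closest earlier argument is the proof of Wilks' theorem by \citet{Ch54}; see also \citet[Theorem 16.7]{vdV}. It establishes root-$n$ rates and then maximizes a quadratic over the limits of the local parameter sets. To apply it to the PLRT, one must also obtain a rate for the penalized fits and show that the penalty changes each supremum by $o_p(1)$. Here one comparison replaces all of these steps.

The tools are classical, and our contribution is the way they are combined. Comparing an estimator with the maximizer of the approximating quadratic is a standard device in M-estimation (\citealp[Chapter VII]{Pol}; \citealp[Theorem 5.23]{vdV}). The consistency argument is that of \citet{Wal}. Its envelope comes from the exponential-family form of the bound of \citet{Ch52}, recently stated by \citet{CPZ}. We prove each of these steps in full.

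\section{Model and main results}

\subsection{Model and estimation}

Let $(x_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(x,Y)$ from \eqref{eq:model}. As in \citet{YR} and \citet{ZH}, take $g=\delta^TB$ for a fixed continuous spline basis $B$, and write $\beta=\beta(\phi)=(\sqrt{1-\|\phi\|^2},\phi^T)^T$. The parameter $\theta=(\phi,\delta)$ ranges over $\Theta\subset\mathbb R^p$, and $g(x;\theta)=\delta^TB(x^T\beta(\phi))$ lies in the open natural parameter space of the family. The log-likelihood and its penalized version are
\[
\ell_n(\theta)=\sum_{i=1}^n\{Y_i\,g(x_i;\theta)-b(g(x_i;\theta))\},\qquad
\ell_{n\lambda}(\theta)=\ell_n(\theta)-\frac n2\lambda_n\,\delta^TD\delta,
\]
where $\lambda_n\ge0$ and $D$ is a fixed positive semi-definite matrix.

Assumptions A1--A3 of \citet{ZH} are restated in the Appendix. Their parametrization is introduced to make the true value $\theta_*$ interior and identifiable, and we take these two properties as part of the model. That is, $\theta_*$ is interior to $\Theta$, so that $\beta_{*1}>0$, and no other $\theta\in\Theta$ has $g(x;\theta)=g(x;\theta_*)$ almost surely. The theorem can fail without either property: see \citet{Ch54} for boundary points and Section~\ref{s:id} for identifiability.

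The hypotheses are $H_0:M\beta=0$ and $H_1:M\beta\ne0$, where $M$ is $r\times d$ of rank $r$ and $1\le r<d$. We assume throughout that $H_0$ is true. If a selected parameter sequence is not measurable, statements about it are read in outer probability.

\subsection{Large sample properties}

We need two elementary facts about
\[
L_n(\theta)=2\{\ell_n(\theta)-\ell_n(\theta_*)\}/\varphi .
\]
Both concern an arbitrary random sequence $\theta_n\in\Theta$, and neither involves the penalty.

\begin{result}[Consistency]\label{r:cons}
Under A1, if $L_n(\theta_n)\ge-o_p(n)$, then $\theta_n\to\theta_*$ in probability.
\end{result}

For the second fact we choose coordinates in which $H_0$ is linear. Rescale $\beta$ to have first entry one, by putting $\gamma=\phi/\beta_1$ and $\tau(\theta)=(\gamma,\delta)$. This map is smooth where $\beta_1>0$, and has the smooth inverse given by $\phi=\gamma/\sqrt{1+\|\gamma\|^2}$. Let $J$ be its Jacobian matrix at $\theta_*$, let $I_*$ be the Fisher information, and define
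\[
h_n(\theta)=\sqrt n\,I_*^{1/2}J^{-1}\{\tau(\theta)-\tau(\theta_*)\}.
\]
Split off the first column of $M$, writing $M=(M_1,M_2)$. Since $M\beta_*=0$, we have $M_1=-M_2\gamma_*$. Thus $M_2$ has rank $r$, and $M\beta=\beta_1M_2(\gamma-\gamma_*)$. There is therefore a fixed subspace $V\subset\mathbb R^p$ of codimension $r$ such that, when $\beta_1>0$,
\begin{equation}\label{eq:V}
M\beta=0\quad\Longleftrightarrow\quad h_n(\theta)\in V .
\end{equation}

\begin{result}[Quadratic expansion]\label{r:quad}
Under A2 and A3, there are random vectors $Z_n$, converging in distribution to a standard normal vector in $\mathbb R^p$, with the following property. If $\theta_n\to\theta_*$ in probability and $h=h_n(\theta_n)$, then $\sqrt n\|\theta_n-\theta_*\|=O_p(\|h\|)$ and
\[
L_n(\theta_n)=2Z_n^Th-\|h\|^2+o_p(\|h\|^2).
\]
\end{result}

\subsection{Profile likelihood ratio test}

For $\beta=\beta(\phi)$, let $\hat\delta_\beta$ be any maximizer of $\ell_{n\lambda}(\phi,\delta)$ subject to $(\phi,\delta)\in\Theta$. The profile log-likelihood and the test statistic are
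\[
pl(\beta)=\ell_n(\phi,\hat\delta_\beta),\qquad
T_n=2\Big\{\sup_{H_1}pl(\beta)-\sup_{H_0}pl(\beta)\Big\}.
\]

\begin{proposition}[\citealp{ZH}]\label{p:main}
If A1--A3 hold, $\lambda_n=o(n^{-1/2})$ and $H_0$ is true, then $T_n\to\varphi\chi^2_r$ in distribution.
\end{proposition}

The Appendix proves the two results and then the proposition. The proof is unchanged if the first supremum is taken over all $\beta$.

\section{Identifiability and an example}\label{s:id}

This section is not used in the proof. It shows that identifiability is automatic for covariates with a density, is unnecessary if the suprema are local, and cannot be omitted in general. Call $\theta\in\Theta$ an \emph{alias} if $\theta\ne\theta_*$ and $g(x;\theta)=g(x;\theta_*)$ almost surely. No alias has $\beta=\beta_*$, because A2 makes the entries of $B(x^T\beta_*)$ linearly independent.

\begin{remark}
Suppose that $x$ has a Lebesgue density and $B$ is continuously differentiable. The gradient of a $C^1$ function vanishes almost everywhere on its zero set, so an alias would satisfy $g'(x^T\beta)\beta=g_*'(x^T\beta_*)\beta_*$ almost surely. By A2 the right side is nonzero with positive probability, and the normalization then forces $\beta=\beta_*$. Hence there are no aliases.
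\end{remark}

\begin{remark}
For any covariate distribution, taking expectations in \eqref{eq:taylor} below shows that the mean log-likelihood ratio at $\theta_*+v$ is $-\frac12v^TI_*v+O(\|v\|^3)$. No alias is therefore close to $\theta_*$. By continuity and A1 the aliases form a compact set, and this set avoids $\beta=\beta_*$. So Proposition~\ref{p:main} holds without assuming identifiability if $\beta$ is restricted to a sufficiently small fixed closed neighbourhood of $\beta_*$.
\end{remark}

For the example, let $U$ be uniform on $(-1,1)$, $x=(U^2,U-U^2)^T$ and $Y=U^2+\epsilon$, with $\epsilon\sim N(0,1)$ independent of $U$. Take $B(t)=(1,t,t^2,t^3)^T$, $\lambda_n=0$ and $H_0:\beta_2=0$, with $\beta_*=(1,0)^T$ and $g_*(t)=t$. The pair $\beta'=(1,1)^T/\sqrt2$, $g(t)=2t^2$ is an alias. Let $\Theta$ be compact with both points in its interior. The derivatives of $g(x;\theta)$ at $\theta_*$ are $U-U^2,1,U^2,U^4,U^6$, so A2 holds, and A3 holds because $x$ is bounded.

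Put $N_k=n^{-1/2}\sum_i\epsilon_i\,q_k(U_i)$, where the $q_k$ are the orthonormal Legendre polynomials. The $N_k$ are asymptotically independent standard normal variables. Up to $o_p(1)$, linear least squares gives $L_n=N_0^2+N_2^2+N_4^2+N_6^2$ at $\beta_*$, and $L_n=N_0^2+N_1^2+N_2^2+N_3^2$ at $\beta'$. Result~\ref{r:quad}, which does not use identifiability, gives points of $H_1$ near $\theta_*$ with $L_n=N_0^2+N_1^2+N_2^2+N_4^2+N_6^2+o_p(1)$. Therefore
\[
T_n\ge N_1^2+\max(0,\,N_3^2-N_4^2-N_6^2)+o_p(1),
\]
which rules out a $\chi^2_1$ limit.

\section{Discussion}

The proof treats the two suprema separately, and the penalty enters only in \eqref{eq:pen}. The proposition therefore remains true for data-dependent smoothing parameters that differ between the two fits, provided both are $o_p(n^{-1/2})$. It also remains true with any Lipschitz penalty in place of $\delta^TD\delta$.

Assumption A3 is used only to obtain \eqref{eq:taylor}. It may be weakened to a local Lipschitz condition on the second derivatives with an integrable constant, which accommodates the jumps in the third derivative of a cubic spline. Like the original theorem, the argument concerns a fixed number of knots.

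\appendix
\section*{Appendix}

The regularity conditions are as follows.
\begin{enumerate}[label=A\arabic*.,itemsep=0pt]
\item $\Theta$ is compact.
\item The score $s=\partial\log f(Y\mid x;\theta)/\partial\theta$ at $\theta_*$ has a finite, positive definite second moment $I_*=E(ss^T)$.
\item On a neighbourhood of $\theta_*$, the third partial derivatives of $\log f(Y\mid x;\theta)$ in $\theta$ are bounded in absolute value by an integrable function of $(x,Y)$.
\end{enumerate}
Write $m_\theta(x,y)=\log\{f(y\mid x;\theta)/f(y\mid x;\theta_*)\}$, so that $L_n(\theta)=2\sum_im_\theta(x_i,Y_i)$ and $E(e^{m_\theta}\mid x)=1$.

\begin{proof}[Proof of Result~\ref{r:cons}]
We first show that $W=\sup_\Theta m_\theta\ge0$ is integrable. Fix $x$ and $t>0$. Since $m_\theta$ is affine in $y$, the set $\{y:m_\theta>t\}$ is empty or an open half-line, and by Markov's inequality its conditional probability is at most $e^{-t}$. Half-lines pointing the same way are nested, so $P(W>t)\le2e^{-t}$.

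For $\theta\ne\theta_*$, Jensen's inequality and identifiability give $Em_\theta<0$. By continuity in $\theta$ and monotone convergence below $W$, some open ball $A$ about $\theta$ has $E\sup_{\theta'\in A\cap\Theta}m_{\theta'}<0$. For any $\varepsilon>0$, finitely many such balls cover $\{\theta\in\Theta:\|\theta-\theta_*\|\ge\varepsilon\}$. By the law of large numbers there is $\kappa>0$ such that, with probability tending to one, $L_n\le-\kappa n$ throughout this set. The probability that it contains $\theta_n$ therefore tends to zero.
\end{proof}

\begin{proof}[Proof of Result~\ref{r:quad}]
Let $Q$ be the Hessian of $m_\theta$ at $\theta_*$. By A3 there is an integrable $G$ such that, for all small $v$,
\begin{equation}\label{eq:taylor}
\big|m_{\theta_*+v}-v^Ts-\tfrac12v^TQv\big|\le G\|v\|^3 .
\end{equation}
Differentiating the logarithm of \eqref{eq:model}, and using $E(Y\mid x)=b'(g)$ and $\operatorname{var}(Y\mid x)=\varphi b''(g)$, gives $E(s\mid x)=0$ and $E(Q\mid x)=-E(ss^T\mid x)$. By \eqref{eq:taylor} and $m_\theta\le W$, each $v^TQv$ has an integrable upper bound, so its mean may be computed by conditioning on $x$. Thus $Q$ is integrable with mean $-I_*$.

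The central limit theorem applies to $Z_n=(nI_*)^{-1/2}\sum_is_i$. Put $v=\theta_n-\theta_*=o_p(1)$ and $u=\sqrt nI_*^{1/2}v$. Summing \eqref{eq:taylor} and applying the law of large numbers to $Q$ and $G$ gives
\[
L_n(\theta_n)=2Z_n^Tu-\|u\|^2+o_p(\|u\|^2).
\]
Since $\tau$ is smooth, $h-u=O_p(\sqrt n\|v\|^2)$. This is both $o_p(\|u\|)$ and $o_p(\|u\|^2)$, so $\|u\|=O_p(\|h\|)$ and $h$ may replace $u$ in the expansion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main}]
Let $P_0$ be the orthogonal projection onto $V$, and let $P_1$ be the identity. Fix $j\in\{0,1\}$ and put $z=P_jZ_n=O_p(1)$. We claim that, for every sequence $\theta_n\in\Theta$ satisfying $H_j$,
\begin{equation}\label{eq:key}
L_n(\theta_n)\ge\|z\|^2-o_p\big(1+\sqrt n\|\theta_n-\theta_*\|\big)
\quad\Longrightarrow\quad
L_n(\theta_n)=\|z\|^2+o_p(1).
\end{equation}
Indeed, $\Theta$ is bounded, so the premise and Result~\ref{r:cons} give $\theta_n\to\theta_*$ in probability. Put $h=h_n(\theta_n)$ and $a=\|h-z\|$. By \eqref{eq:V} we have $Z_n^Th=z^Th$, and completing the square in Result~\ref{r:quad} gives
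\[
L_n(\theta_n)=\|z\|^2-a^2+o_p(1+a^2).
\]
As $\sqrt n\|\theta_n-\theta_*\|=O_p(1+a)$, the premise now yields $a^2\le o_p(1+a^2)$. Hence $a=o_p(1)$, which proves \eqref{eq:key}.

Because $\theta_*$ is interior, with probability tending to one there is a point $\theta^\circ=(\phi^\circ,\delta^\circ)\in\Theta$ satisfying $H_j$ with $\|h_n(\theta^\circ)-z\|\le1/n$. (The tolerance serves only to step off $V$ when $j=1$.) This point has $\theta^\circ-\theta_*=O_p(n^{-1/2})$, and $L_n(\theta^\circ)=\|z\|^2+o_p(1)$ by Result~\ref{r:quad}.

Now refit the spline, setting $\tilde\theta=(\phi^\circ,\hat\delta_{\beta(\phi^\circ)})$. By definition $\ell_{n\lambda}(\tilde\theta)\ge\ell_{n\lambda}(\theta^\circ)$. Since $\delta^TD\delta$ is Lipschitz on $\Theta$ and $\sqrt n\lambda_n\to0$, there is a constant $C$ such that
\begin{equation}\label{eq:pen}
L_n(\tilde\theta)\ \ge\ L_n(\theta^\circ)-Cn\lambda_n\|\tilde\theta-\theta^\circ\|
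\ \ge\ \|z\|^2-o_p\big(1+\sqrt n\|\tilde\theta-\theta_*\|\big).
\end{equation}
So $L_n(\tilde\theta)=\|z\|^2+o_p(1)$ by \eqref{eq:key}.

Finally, choose $\beta=\beta(\phi)$ in $H_j$ with $pl(\beta)$ at least $pl(\beta(\phi^\circ))$ and within $1/n$ of $\sup_{H_j}pl$. Then $L_n(\phi,\hat\delta_\beta)\ge L_n(\tilde\theta)$, so \eqref{eq:key} applies again and gives
\[
2\Big\{\sup_{H_j}pl-\ell_n(\theta_*)\Big\}\Big/\varphi=\|P_jZ_n\|^2+o_p(1).
\]
Subtracting the case $j=0$ from the case $j=1$ leaves $T_n/\varphi=\|(P_1-P_0)Z_n\|^2+o_p(1)$. Since $P_1-P_0$ is an orthogonal projection of rank $r$, the limit is $\chi^2_r$.
\end{proof}

\end{document}
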